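# Iterating the Loco-Spline with a Slope-Limited Bandwidth: Exact Rates and a Critical Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The Loco-Spline of Storlie, Bondell and Reich divides the roughness penalty of an order $m$ smoothing spline by the power $2\gamma$ of an initial estimate of $|f^{(m)}|$. We ask what happens when each fit supplies the initial estimate for the next. We treat one predictor, Gaussian errors and regular designs, and we give the local bandwidth a bounded slope and a floor at the scale of the design. Put $\gamma_*=2m/(2m+1)$ and hold the tuning parameters fixed at their usual order. For $0<\gamma<\gamma_*$ we find the exact order of the maximum MSE of every iterate over a total variation class. The minimax rate is never reached if $\gamma<1/2$. It takes order $\log n$ steps if $\gamma=1/2$, and $\log\log n/\log(2\gamma)+O(1)$ steps if $1/2<\gamma<\gamma_*$. For $\gamma>\gamma_*$ the iteration fits the noise. At $\gamma_*$, with a logarithmically larger smoothing parameter and an undersmoothed start, it adapts to the local smoothness of suitably bounded functions at all points simultaneously.

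*Keywords:* Spatial Adaptation, Smoothing Spline, Iterated Plug-in, Reweighted Least Squares, Total Variation, Minimax Rate.

*Running title:* Iterated Loco-Spline.

# 1 Introduction

Suppose that we observe

$$y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $x_i\in[0,1]$ are given and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$. Let $\mathcal S^m$ be the Sobolev space of order $m\ge1$. Write $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$, with norm $\|\cdot\|_n$. A smoothing spline with a local penalty is the minimizer over $\mathcal S^m$ of

$$\|y-f\|_n^2+\int_0^1\lambda(x)\,(f^{(m)}(x))^2\,dx. \tag{1}$$

The Loco-Spline of Storlie, Bondell & Reich (2008) takes

$$\lambda(x)=\tau\,(|\tilde f^{(m)}(x)|+\delta)^{-2\gamma}, \tag{2}$$

where $\tilde f^{(m)}$ is an initial estimate. They prove the MSE rate $n^{-2m/(2m+1)}$ on $\mathcal S^m$ when $\tau$ has this order, $\delta>0$ and $\tilde f^{(m)}$ is truncated. That result is the same for all $\gamma\ge0$. In their simulations, which use $\gamma\in\{1,2,4\}$, the Loco-Spline is clearly more accurate than the ordinary smoothing spline.

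It is then natural to use the Loco-Spline as its own initial estimate. Does repeating the procedure lead to a spatially optimal estimator, and if so, for which $\gamma$ and after how many steps?

The usual test of spatial adaptation is the class

$$\mathcal V=\{f:\ f^{(m-1)}\text{ has total variation at most }V\}.$$

For equally spaced designs its minimax MSE has order $n^{-2m/(2m+1)}$, while linear smoothers can do no better than $n^{-(2m-1)/(2m)}$ (Donoho & Johnstone 1998, Tibshirani 2014). The minimax rate is attained by wavelet shrinkage and by total variation penalties (Mammen & van de Geer 1997).

Much less is known for (1). Abramovich & Steinberg (1996), Ruppert & Carroll (2000) and Pintore, Speckman & Holmes (2006) give other data driven local penalties. Davies & Meise (2008) iteratively reweight the observations instead. Wang, Du & Shen (2013) derive the asymptotic bias and variance of (1) when the penalty has a fixed smooth shape and $f_0$ has $2m$ derivatives. The review of Haltmeier, Li & Munk (2022) describes the adaptive choice of such weights as a difficult problem.

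Two kinds of iteration are close to ours. With $\delta=0$ and $\gamma<1$, repeating (2) is reweighted least squares for the penalty $\int|f^{(m)}|^{2-2\gamma}$. The case $\gamma=1$ corresponds to the adaptive ridge of Frommlet & Nuel (2016). In noiseless sparse recovery, Daubechies, DeVore, Fornasier & Güntürk (2010) prove local convergence of order $2\gamma$ for $1/2<\gamma<1$, and the same factor appears below. Iterated plug-in bandwidths for kernel estimators of smooth functions are due to Gasser, Kneip & Köhler (1991) and Brockmann, Gasser & Herrmann (1993). These works do not give the risk of the iterates over $\mathcal V$.

We answer the question for an iteration with two safeguards: the local bandwidth $\lambda^{1/(2m)}$ has bounded slope, and it stays above the scale of the design. The bound on the slope may be any fixed number $\eta\ge1$. The iteration without it is not analyzed here. The answer turns on the exponent

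$$\gamma_*=\frac{2m}{2m+1}.$$

Below $\gamma_*$ we obtain matching upper and lower bounds for every iterate, with constants that do not depend on the number of steps. They show that, for $1/2<\gamma<\gamma_*$, order $\log\log n$ quadratic fits reach the minimax rate over $\mathcal V$ with no logarithmic loss. We know of no earlier result of this kind for a plug-in penalty. Above $\gamma_*$, with $\tau$ held fixed, the iteration overfits. At $\gamma_*$ it can be tuned, without knowledge of the smoothness, to satisfy a pointwise oracle bound. Bounds of this type were obtained by Lepski, Mammen & Spokoiny (1997) and Goldenshluger & Nemirovski (1997) by comparing many local fits at each point.

Section 2 defines the iteration and Section 3 states the results. Section 4 discusses computation, Section 5 works through two examples, and Section 6 concludes.

# 2 Iterated Loco-Spline

## 2.1 Definition

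Let $\mathcal P$ be the polynomials of degree less than $m$, and put $\|f\|_{n,I}=\|f1_I\|_n$. We assume throughout that the design is regular in the following sense.

**Condition D.** There are a constant $\kappa$ and a length $\ell_n\in[1/n,\ \kappa\log n/n]$ such that

$$\kappa^{-1}\int_Ip^2\le\|p\|_{n,I}^2\le\kappa\int_Ip^2$$

for all $p\in\mathcal P$ and all intervals $I\subset[0,1]$ with $|I|\ge\ell_n$.

Equally spaced designs satisfy this with $\ell_n=C/n$. Random samples from a density bounded above and away from zero satisfy it with $\ell_n=C\log n/n$, with probability tending to one. In that case we condition on the design.

We work with the local bandwidth $b=\lambda^{1/(2m)}$ and write $S_by$ for the minimizer of (1). Fix $\eta\ge1$ and put $b_{\min}=1000\,m\eta\ell_n$. The numerical constant is chosen for convenience. Call $b$ *admissible* if it is $\eta$-Lipschitz with values in $[b_{\min},1]$.

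Starting from an admissible $b_0$, define

$$\hat f_k=S_{b_k}y,\qquad \tilde b_{k+1}(t)=\tau^{1/(2m)}\big(|\hat f_k^{(m)}(t)|+\delta\big)^{-\gamma/m}, \tag{3}$$

$$b_{k+1}(x)=\max\Big[b_{\min},\ \min\Big\{1,\ \inf_t\big(\tilde b_{k+1}(t)+\eta|x-t|\big)\Big\}\Big]. \tag{4}$$

Suprema and infima involving $m^{th}$ derivatives are essential ones.

Equation (3) is the rule (2). The infimum in (4) is the largest $\eta$-Lipschitz function below $\tilde b_{k+1}$, a device known as gradient limiting in mesh generation (Persson 2006). Thus each new fit is a Loco-Spline whose initial estimate is a truncated envelope of the previous $|\hat f_k^{(m)}|$. The envelope also removes the forced inflection points that Storlie et al. (2008) point out for $\delta=0$.

## 2.2 Two Thresholds

The following calculation is only motivation. Let $\delta>0$ be fixed, and let

$$h=(\tau\delta^{-2\gamma})^{1/(2m)}$$

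be the largest bandwidth that (3) can produce. With the usual tuning, $h$ has order $n^{-1/(2m+1)}$.

A feature much narrower than $b$ stays in the residuals. Since $\lambda\hat f^{(m)}$ is an $m$-fold integral of the residuals, the feature makes $|\hat f^{(m)}|$ about $YW$, where $W=(h/b)^{2m}$ and $Y$ measures its size. One step therefore sends $W$ to $(YW)^{2\gamma}$. This growth accelerates when $\gamma>1/2$.

Noise makes $|\hat f^{(m)}|$ about $(nb^{2m+1})^{-1/2}$, so it sends $b/h$ to about $(b/h)^{\gamma/\gamma_*}$. A needlessly small bandwidth recovers when $\gamma<\gamma_*$ and shrinks further when $\gamma>\gamma_*$.

# 3 Asymptotic Properties

All results concern the iteration (3)–(4) under Condition D, for sufficiently large $n$. The proofs are in APPENDIX A.

We write $a\asymp b$ when the ratio lies between two positive constants. In Theorems 1 and 2, constants may depend on $m,\gamma,\delta,\eta,\kappa,\sigma,V$ and on the constants in the condition on $\tau$. They do not depend on $n$ or $k$. Define

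$$G_k=\sum_{j=1}^k(2\gamma)^j,\qquad \xi_k=\frac{2m}{2m+(2m-1)G_k},$$

so that $G_0=0$ and $G_{k+1}=2\gamma(1+G_k)$.

**Theorem 1.** *Let $0<\gamma<\gamma_*$, fix $\delta>0$, and let $\tau\asymp n^{-2m/(2m+1)}$. Start from the ordinary smoothing spline, $b_0\equiv h$. Then, uniformly in $k\ge0$,*

$$\sup_{f_0\in\mathcal V}E\|\hat f_k-f_0\|_n^2\asymp n^{-(2m-\xi_k)/(2m+1)}.$$

*If $b_0\le h$ is any admissible function, possibly depending on the data, the upper bound holds for all $k\ge C\log\log n$.*

The minimax rate is attained exactly when $\xi_k\log n$ stays bounded. This gives the number of steps.

**Corollary 1.** *In Theorem 1, let $b_0\equiv h$ and $k=k_n$.*

*(i) If $\gamma<1/2$, no sequence $k_n$ attains the minimax rate over $\mathcal V$.*

*(ii) If $\gamma=1/2$, the rate is attained if and only if $\liminf k_n/\log n>0$.*

*(iii) If $1/2<\gamma<\gamma_*$, the rate is attained if and only if*

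$$k_n\ge\frac{\log\log n}{\log(2\gamma)}-O(1).$$

There is no upper limit on $k_n$, so early stopping is not needed. In case (iii), the last sentence of Theorem 1 shows that $C\log\log n$ steps suffice from any initial estimate at all.

Larger exponents behave quite differently.

**Theorem 2.** *Let $\gamma>\gamma_*$, fix $\delta>0$, and let $\tau\asymp n^{-2m/(2m+1)}$ and $b_0\equiv h$. There is a constant $C$ such that, for every $f_0\in\mathcal V$ and every $k\ge C\log\log n$,*

$$E\|\hat f_k-f_0\|_n^2\asymp\frac1{n\ell_n}.$$

For an equally spaced design with $\ell_n\asymp1/n$, these iterates are inconsistent even when $f_0=0$. Since $\gamma_*<1$, this applies to each of $\gamma=1,2,4$.

At the critical exponent, with $\delta=0$, the rule (3) makes the bandwidth proportional to $|\hat f^{(m)}|^{-2/(2m+1)}$. This is the classical formula for the optimal local bandwidth of a kernel of order $m$. The next result shows that iterating it works even when $f_0^{(m)}$ does not exist. Let

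$$\omega(x,r)=\inf_{p\in\mathcal P}\ \sup\{|f_0(t)-p(t)|:\ t\in[0,1],\ |t-x|\le r\}.$$

**Theorem 3.** *There are constants $A_0$ and $C$, depending only on $m,\eta,\kappa$, with the following property. Let $A\ge A_0$ and*

$$\gamma=\gamma_*,\qquad\delta=0,\qquad\tau=\Big(\frac{A^2\sigma^2\log n}{n}\Big)^{\gamma_*},\qquad b_0\equiv b_{\min}.$$

*Suppose that $\sup|f_0|\le A\sigma\{\log n/(n\ell_n)\}^{1/2}$. Then with probability at least $1-1/n$, for all $x\in[0,1]$ and all $k\ge\log_2n$,*

$$|\hat f_k(x)-f_0(x)|\le CA\inf_{0<r\le1}\Big\{\omega(x,r)+\sigma\sqrt{\frac{\log n}{nr}}\Big\}.$$

When $\ell_n\asymp1/n$, every fixed bounded $f_0$ meets the condition for large $n$.

**Corollary 2.** *Under the conditions of Theorem 3, with $A$ and $\sigma$ fixed, the following hold on the same event for $k\ge\log_2n$.*

*(i) At every $x$ where $\omega(x,r)\le Lr^s$ for all $r\le1$, the error is $O((\log n/n)^{s/(2s+1)})$.*

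*(ii) If $f_0\in\mathcal V$, then $\int_0^1(\hat f_k-f_0)^2\le C\{V^{2/(2m+1)}(\log n/n)^{2m/(2m+1)}+\log n/n\}$.*

The estimator does not use $s$, $L$ or $V$. The logarithm in (i) is unavoidable when $s$ is unknown (Lepski 1990).

# 4 Computation

Each step is a problem of the form (1), so the reproducing kernel solution of Storlie et al. (2008) applies unchanged. The envelope takes two sweeps on a quadrature grid of spacing $\Delta$.

*Algorithm 1.*

1. Solve (1) with $\lambda=b_k^{2m}$ and evaluate $\tilde b_{k+1}$ on the grid.
2. From left to right, replace each value by the smaller of itself and its left neighbor plus $\eta\Delta$. Then do the same from right to left.
3. Truncate the values to $[b_{\min},1]$ and return to step 1.

The theorems concern the exact iteration and do not account for quadrature error. The proof of Theorem 3 is deterministic on an event that does not involve $A$. Hence $\sigma$ may be replaced by an estimate that is correct up to a constant factor, provided $A$ is enlarged accordingly.

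# 5 Example Results

These examples are consequences of the theorems, not simulations.

## 5.1 Cubic Splines

For $m=2$ the critical exponent is $4/5$. Table 1 lists the rate exponents from Theorem 1. The best linear smoother has exponent $0.750$, and the minimax exponent is $0.800$.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|---|
| $\gamma=1/4$ | 0.600 | 0.655 | 0.672 | 0.679 | 0.684 | 0.686 |
| $\gamma=1/2$ | 0.600 | 0.686 | 0.720 | 0.738 | 0.758 | 0.776 |
| $\gamma=3/4$ | 0.600 | 0.706 | 0.748 | 0.768 | 0.787 | 0.798 |

Table 1: The exponent $(4-\xi_k)/5$ of the maximum MSE over $\mathcal V$ when $m=2$ and $\tau\asymp n^{-4/5}$.

For general $m$, a fixed iterate has a faster rate than every linear smoother exactly when $G_k>2m$. With $m=2$ and $\gamma=3/4$, this takes three steps.

## 5.2 A Function with a Jump

Let the design be equally spaced with $\ell_n\asymp1/n$. Let $f_0$ have a jump at $1/2$ and a bounded second derivative on each side. For $m=2$ this function is not in $\mathcal V$. Theorem 3 still applies, and bounds the squared error at $x$ by a multiple of

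$$\Big(\frac{\log n}{n}\Big)^{4/5}+\min\Big\{1,\ \frac{\log n}{n|x-1/2|}\Big\}.$$

The jump adds only $O((\log n)^2/n)$ to the bound on the integrated squared error.

# 6 Conclusions & Further Work

Under slope-limited iteration, the exponent $\gamma$ decides whether the Loco-Spline becomes minimax over a total variation class and how quickly. The choice $\gamma=1/2$, which corresponds to the convex total variation penalty, needs exponentially more steps than any choice in $(1/2,\gamma_*)$. The choices $1$, $2$ and $4$, which work well in simulations for a single step, overfit when repeated with $\tau$ fixed. The critical exponent gives pointwise adaptation.

Several cases remain open. Our constants depend on $\eta$, so the results say nothing about $\eta=\infty$. We have not treated $\gamma=\gamma_*$ with the tuning of Theorem 1, the choice of a new $\tau$ by cross validation at each step, or additive models.

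# APPENDIX A: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 1–3 they depend only on $m,\eta,\kappa$.

## A.1 Notation

For an interval $J$ with $|J|<1$, and for $g$ defined on the design, put

$$|g|_J=\sup\Big\{\langle g,v\rangle_n:\ v\in\mathcal S^m,\ v=0\text{ on }[0,1]\setminus J,\ \int|v^{(m)}|\le1\Big\},$$

$$D_g(J)=\min_{p\in\mathcal P}|g-p|_J,\qquad Z(J)=|J|^{1/2-m}|\varepsilon|_J.$$

Both $|g|_J$ and $D_g(J)$ increase with $J$. Each $v$ in the supremum vanishes with its first $m-1$ derivatives at an endpoint of $J$, so $\sup|v|\le\int|v'|\le|J|^{m-1}$.

For $|J|\ge2\ell_n$, Condition D gives

$$|g|_J\le C|J|^{m-1/2}\|g\|_{n,J}\le C|J|^m\sup_J|g|,\qquad \sup_J|p|\le C|J|^{-m}|p|_J\quad(p\in\mathcal P), \tag{A.1}$$

$$|J|^{2j+1}\sup_J|v^{(j)}|^2\le C\Big\{\|v\|_{n,J}^2+|J|^{2m}\int_J(v^{(m)})^2\Big\}\quad(v\in\mathcal S^m,\ j<m). \tag{A.2}$$

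For the second part of (A.1), test with $p$ times a smooth cutoff that equals one on the middle half of $J$. For (A.2), subtract a Taylor polynomial and use the equivalence of norms on $\mathcal P$.

On each interval $I$ with $|I|\ge2(m+1)\ell_n$ there is a smooth $\psi_I$, supported in the interior of $I$, such that

$$\langle\psi_I,p\rangle_n=0\ \ (p\in\mathcal P),\qquad\|\psi_I\|_n^2\asymp|I|,\qquad|\psi_I^{(j)}|\le C|I|^{-j}\ \ (0\le j\le m). \tag{A.3}$$

To construct it, place such a cutoff on each of $m+1$ equal parts of $I$. Some linear combination of these, with largest absolute coefficient one, is orthogonal to $\mathcal P$.

Given an admissible $b$, divide $[0,1]$ into $\lceil100\eta\int_0^1b^{-1}\rceil$ consecutive *cells* $J_\nu$, on each of which $b^{-1}$ has the same integral. This integral lies between $1/(200\eta)$ and $1/(100\eta)$, so $\log b$ varies by at most $1/100$ on a cell. Let $b_\nu$ be the value of $b$ at the left end of $J_\nu$, and let $J_\nu^*$ be the union of $J_\nu$ and its neighbors. Then

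$$|J_\nu|\ge5\ell_n,\qquad |J_\nu|\asymp|J_\nu^*|\asymp b_\nu,\qquad \eta|J_\nu^*|\le\tfrac14\inf_{J_\nu^*}b. \tag{A.4}$$

The normal equations for (1), with data $g$, are

$$\langle g-S_bg,v\rangle_n=\int_0^1b^{2m}(S_bg)^{(m)}v^{(m)},\qquad v\in\mathcal S^m. \tag{A.5}$$

## A.2 Four Lemmas

The first lemma shows that the bandwidth must fall wherever the data are far from polynomial.

**Lemma 1.** *Let $2\ell_n\le|J|<1$ and $\beta_k=\sup_Jb_k$. Then*

$$\beta_{k+1}\le\max\Big[b_{\min},\ \eta|J|+C\tau^{1/(2m)}\Big\{\frac{C(\beta_k+|J|)^{2m}}{D_y(J)}\Big\}^{\gamma/m}\Big].$$

*Proof.* Let $F=\sup_J|\hat f_k^{(m)}|$. By (A.5), $|y-\hat f_k|_J\le\beta_k^{2m}F$. By (A.1), a Taylor polynomial $p$ of $\hat f_k$ satisfies $|\hat f_k-p|_J\le C|J|^{2m}F$. Hence $D_y(J)\le C(\beta_k+|J|)^{2m}F$. Now restrict the infimum in (4) to $t\in J$. $\square$

The second lemma shows that the fit is local. It is an analogue for variable penalties of the bounds of Nychka (1995). The decay argument is a standard one in finite element analysis; see Douglas, Dupont & Wahlbin (1975).

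**Lemma 2.** *There is $\theta\in(0,1)$, depending only on $m,\eta,\kappa$, with the following property. Let $b$ be admissible, let $p_\nu\in\mathcal P$ be arbitrary, and put $t_\nu=b_\nu^{1/2-m}|g-p_\nu|_{J_\nu^*}$. Then*

$$b_\nu^{1/2}\sup_{J_\nu}|S_bg-p_\nu|+b_\nu^{m+1/2}\sup_{J_\nu}|(S_bg)^{(m)}|\le Cs_\nu,\qquad s_\nu=\sum_\mu\theta^{|\mu-\nu|}t_\mu.$$

*Proof.* Write

$$[f,v]_I=\langle f1_I,v\rangle_n+\int_Ib^{2m}f^{(m)}v^{(m)},$$

and omit $I$ when it is $[0,1]$. Take a smooth partition of unity $\chi_\nu$ with $\chi_\nu=0$ outside $J_\nu^*$ and $|\chi_\nu^{(j)}|\le Cb_\nu^{-j}$ for $j\le m$. Put $P=\sum\chi_\nu p_\nu$.

If $|\mu-\nu|\le2$, then $J_\mu^*\cap J_\nu^*$ contains a cell. By (A.1), $|p_\mu-p_\nu|\le Cb_\nu^{-1/2}(t_\mu+t_\nu)$ on that cell. Equivalence of norms on $\mathcal P$ and Leibniz's rule then give

$$|P-p_\nu|+b_\nu^m|P^{(m)}|\le Cb_\nu^{-1/2}\bar t_\nu\ \text{ on }J_\nu^*,\qquad\bar t_\nu=\sum_{|\mu-\nu|\le2}t_\mu. \tag{A.6}$$

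By (A.5), the function $e=S_bg-P$ satisfies $[e,v]=L(v)$, where

$$L(v)=\langle g-P,v\rangle_n-\int b^{2m}P^{(m)}v^{(m)}.$$

Write $g-P=(g-p_\nu)+(p_\nu-P)$. Then (A.2) and (A.6) give $|L(\chi_\nu v)|\le C\bar t_\nu[v,v]^{1/2}$. Therefore $e=\sum_\nu e_\nu$, where $[e_\nu,v]=L(\chi_\nu v)$ for all $v$ and $[e_\nu,e_\nu]\le C\bar t_\nu^2$.

Fix $\nu$ and put $Q_\mu=\sum_{j\ge\mu}[e_\nu,e_\nu]_{J_j}$. For $\mu\ge\nu+2$, let $\zeta$ be a smooth function that is zero to the left of $J_\mu$ and one to its right, with $|\zeta^{(j)}|\le Cb_\mu^{-j}$. Since $\chi_\nu\zeta=0$, we have $[e_\nu,\zeta e_\nu]=0$. By (A.2),

$$Q_{\mu+1}=-[e_\nu,\zeta e_\nu]_{J_\mu}\le C[e_\nu,e_\nu]_{J_\mu}=C(Q_\mu-Q_{\mu+1}).$$

Thus $Q_{\mu+1}\le\theta^2Q_\mu$ with $\theta^2=C/(1+C)$. The same argument applies to the left of $J_\nu^*$. Summing the contributions gives $[e,e]_{J_\nu}^{1/2}\le Cs_\nu$. Together with (A.2) and (A.6), this bounds $S_bg-p_\nu$ as claimed.

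For $u=b^{2m}(S_bg)^{(m)}$, the same estimates give $\int_{J_\nu}u^2\le Cb_\nu^{2m}s_\nu^2$. If $v$ is smooth and supported in the interior of $J_\nu$, then (A.5) and (A.1) give

$$\Big|\int uv^{(m)}\Big|\le\big(|g-p_\nu|_{J_\nu}+|S_bg-p_\nu|_{J_\nu}\big)\int|v^{(m)}|\le Cb_\nu^{m-1/2}s_\nu\int|v^{(m)}|.$$

By the Hahn–Banach theorem, $u$ is on $J_\nu$ the sum of a member of $\mathcal P$ and a function bounded by $Cb_\nu^{m-1/2}s_\nu$. The $L_2$ bound on $u$ shows that the polynomial has a bound of the same order. Dividing by $b^{2m}$ completes the proof. $\square$

Put $B(J)=\min_{p\in\mathcal P}\|f_0-p\|_{n,J}$, $B_\nu=B(J_\nu^*)$ and $Z_\nu=Z(J_\nu^*)$. Apply Lemma 2 with $g=y$ and with $p_\nu$ attaining $B_\nu$. Then $t_\nu\le C(B_\nu+Z_\nu)$, and $\sum s_\nu^2\le C\sum t_\nu^2$. So for every admissible $b$, whether or not it depends on the data,

$$\|S_by-f_0\|_n^2+\int b^{2m}\{(S_by)^{(m)}\}^2\le C\sum_\nu(B_\nu^2+Z_\nu^2). \tag{A.7}$$

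For $f_0\in\mathcal V$, let $T(J)$ be the variation of $f_0^{(m-1)}$ on $J$. On $J$, the function $f_0$ is within $|J|^{m-1}T(J)$ of a member of $\mathcal P$. Hence, for $2\ell_n\le|J|<1$,

$$B(J)\le C|J|^{m-1/2}T(J),\qquad D_{f_0}(J)\le C|J|^{2m-1}T(J). \tag{A.8}$$

The next lemma improves the first bound by adaptive bisection, in the manner of Birman & Solomjak (1967).

**Lemma 3.** *If $f_0\in\mathcal V$ and $2\ell_n\le|J|<1$, then*

$$B(J)^2\le C\{D_{f_0}(J)\,T(J)+\ell_n^{2m-1}T(J)^2\}.$$

*Proof.* Let $p$ attain $D=D_{f_0}(J)$. On a subinterval $I$ with $|I|\ge2\ell_n$, apply (A.1) to the difference between $p$ and a Taylor polynomial of $f_0$. This gives

$$\|f_0-p\|_{n,I}^2\le C\{|I|^{1-2m}D^2+|I|^{2m-1}T(I)^2\}.$$

Call $I$ heavy if $|I|^{2m-1}T(I)>D$. If $J$ is not heavy, the lemma follows from (A.8). Otherwise, starting from $J$, keep bisecting the heavy intervals of length at least $4\ell_n$.

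The terminal heavy intervals contribute at most $C\ell_n^{2m-1}T(J)^2$ in total. Each other terminal interval $I$ contributes at most $C|I|^{1-2m}D^2$ and has a heavy parent. The sum of $|I|^{1-2m}$ over the heavy intervals of the tree is at most twice the sum over those with no heavy child, because the terms decrease geometrically along each chain of ancestors. The intervals with no heavy child are disjoint and satisfy $|I|^{1-2m}D<T(I)$. Hence the remaining contributions total at most $CD\,T(J)$. $\square$

**Lemma 4.** *(i) For a constant $C_0$ depending only on $m$ and $\kappa$, with probability at least $1-1/n$,*

$$Z(J)\le C_0\sigma(\log n/n)^{1/2}\quad\text{whenever }\ell_n\le|J|\le1/4.$$

*(ii) $E\sup_b\sum_\nu Z_\nu^2\le C/(n\ell_n)$, where the supremum is over admissible $b$.*

*(iii) Let $0<\alpha\le1$, $q=4+4/\alpha$, $h\le1/4$ and $H_i=[(i-1)h,ih]$. For $1\le i\le\lceil1/h\rceil$, define*

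$$\Xi_i=1\vee\sup\{\sqrt n\,Z(J)(|J|/h)^{\alpha/4}:\ J\cap H_i\ne\emptyset,\ \ell_n\le|J|\le h\}.$$

*Then $E\,\Xi_i^q\le C$.*

*Proof.* A test function for $|\cdot|_J$ vanishes at an endpoint of $J$ and has $\int|v'|\le|J|^{m-1}$. Summation by parts gives

$$Z(J)\le|J|^{-1/2}\max_{I\subset J}\Big|n^{-1}\sum_{x_i\in I}\varepsilon_i\Big|,$$

where $I$ ranges over intervals. If $|J|\ge\ell_n$, then $J$ contains at most $\kappa n|J|$ design points. The maximal inequality for Gaussian partial sums yields

$$P\{\sqrt nZ(J)>\sigma t\}\le2e^{-t^2/(8\kappa)}.$$

Let $\mathcal D$ consist of the intervals $[j2^{-l},(j+2)2^{-l}]\subset[0,1]$ with length between $\ell_n$ and $1/2$. It has at most $C/\ell_n$ members. Each $J$ in (i) lies in some $J'\in\mathcal D$ with $|J'|\le4|J|$, and then $Z(J)\le CZ(J')$.

A union bound proves (i). For a given $b$, each $J'$ serves a bounded number of the $J_\nu^*$, which proves (ii). In (iii), at most $C2^l$ relevant members of $\mathcal D$ have length of order $2^{-l}h$. Hence $E\,\Xi_i^q\le C\sum_{l\ge0}2^{l-lq\alpha/4}<\infty$. $\square$

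## A.3 Proof of Theorem 1

Here $b_k\le h$ for all $k$, and

$$\tau^{1/(2m)}\asymp h,\qquad n^{-1/2}\asymp h^{m+1/2},\qquad\ell_n^{2m-1}\le Ch^{2m}.$$

Choose $\alpha\in(0,1]$ so small that $\vartheta=(1+\alpha)\gamma/\gamma_*<1$ and $\theta e^{\alpha/400}<1$. For a cell $J_\nu$, let $i(\nu)$ index a block $H_i$ that meets it. We bound the two sums in (A.7) and then prove the lower bound.

*Step 1: approximation error.* Fix $K\ge1$ and a cell of $b_K$. Put $J=J_\nu^*$, $\beta_k=\sup_Jb_k$ and $\beta=\beta_K$. If $\beta=b_{\min}$, then (A.8) gives $B_\nu^2\le C\ell_n^{2m-1}T(J)^2$. So suppose that $\beta>b_{\min}$, and set

$$W_k=\Big\{\frac h{\max(\beta_k,\beta)}\Big\}^{2m},\qquad W=W_K=(h/\beta)^{2m}\ge1.$$

By (A.4), $\eta|J|\le\beta/4$. Lemma 1 therefore shows that, with $Y=cD_y(J)h^{-2m}$,

$$W_{k+1}\ge(YW_k)^{2\gamma}\quad\text{whenever }\beta_{k+1}\ge\beta. \tag{A.9}$$

If instead $\beta_{k+1}<\beta$, then $W_{k+1}=W$.

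Let $Y_1=W^{1/G_K}\ge1$ and suppose that $Y>Y_1$. Since $W_0\ge1$, induction gives $W_k\ge Y_1^{G_k}$ for $k\le K$. But (A.9) applies at the last step, and yields

$$W\ge(YY_1^{G_{K-1}})^{2\gamma}>Y_1^{G_K}=W.$$

This is a contradiction. Hence $D_y(J)\le Ch^{2m}(h/\beta)^{2m/G_K}$.

We also have $|\varepsilon|_J\le Ch^{2m}\Xi_{i(\nu)}$ and $D_{f_0}(J)\le D_y(J)+|\varepsilon|_J$. Combining these bounds with (A.8),

$$D_{f_0}(J)\le Ch^{2m}\Big[\Xi_{i(\nu)}+\min\big\{(h/\beta)^{2m/G_K},\ h^{-1}(\beta/h)^{2m-1}\big\}\Big]\le Ch^{2m}\big(\Xi_{i(\nu)}+h^{-\xi_K}\big).$$

The last step bounds the minimum by the geometric mean with weights $1-\xi_K$ and $\xi_K$, in which the powers of $\beta/h$ cancel. For $K=0$ we have $\xi_0=1$, and the final bound follows from (A.8) alone.

The sum of $T(J_\nu^*)$ over the cells with $i(\nu)=i$ is at most $3T(H_{i-1}\cup H_i\cup H_{i+1})$, which is not random. Lemmas 3 and 4(iii) now give

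$$E\sum_\nu B_\nu^2\le Ch^{2m-\xi_K}. \tag{A.10}$$

*Step 2: stochastic error.* For the cells of $b_k$, put $r_\nu=b_\nu/h\le1$ and

$$M_k=\sum_\nu r_\nu^{-\alpha}\asymp h^\alpha\int_0^1b_k^{-1-\alpha},\qquad\Theta=\sum_i\Xi_i^q.$$

Then $\Theta\ge1/h$ and $E\Theta\le C/h$.

For $r\le1\le\Xi$ we have $\Xi^2r^{-\alpha/2}\le r^{-\alpha}+r\,\Xi^q$, as is seen by comparing $\Xi^2$ with $r^{-\alpha/2}$. Since $\sum_{i(\nu)=i}r_\nu\le C$, it follows that

$$n\sum_\nu Z_\nu^2\le C(M_k+\Theta). \tag{A.11}$$

Let $z_\nu=\sqrt n\,s_\nu$, with the polynomials used for (A.7). By (A.8), $\sqrt nB_\nu\le CT(J_\nu^*)/h$. Also $\sqrt nZ_\nu\le1+nZ_\nu^2$. Therefore

$$\sum_\nu z_\nu\le C(M_k+\Theta).$$

Lemma 2 gives $|\hat f_k^{(m)}|\le Cz_\nu r_\nu^{-m-1/2}$ on $J_\nu$. Consequently

$$b_{k+1}(x)\ge\min_\nu\{hw_\nu+\eta\operatorname{dist}(x,J_\nu)\},\qquad w_\nu=c(1+z_\nu)^{-\gamma/m}r_\nu^{\gamma/\gamma_*}.$$

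Raise this to the power $-1-\alpha$, bound the resulting maximum by the sum, and integrate. We obtain

$$M_{k+1}\le C\sum_\nu\big(r_\nu w_\nu^{-1-\alpha}+w_\nu^{-\alpha}\big)\le C\sum_\nu(z_\nu+r_\nu^{-\alpha})^\vartheta.$$

The second inequality uses $r_\nu^{1-\vartheta}\le1$, $(1+\alpha)\gamma/m\le\vartheta$ and $\alpha\gamma/m+\gamma/\gamma_*\le\vartheta$.

Let $N$ be the number of cells of $b_k$. Two applications of Hölder's inequality give

$$M_{k+1}\le CN^{1-\vartheta}(M_k+\Theta)^\vartheta,\qquad N\le M_k^{1/(1+\alpha)}\Big(\sum_\nu r_\nu\Big)^{\alpha/(1+\alpha)}.$$

Since $\sum r_\nu\le C\Theta$, the quantity $U_k=1+M_k/\Theta$ satisfies

$$U_{k+1}\le CU_k^{\vartheta_1},\qquad\vartheta_1=\vartheta+\frac{1-\vartheta}{1+\alpha}<1.$$

Hence $U_k\le CU_0^{\vartheta_1^k}$.

If $b_0\equiv h$, then $U_0\le C$, so $U_k\le C$ for all $k$. For any admissible $b_0\le h$ we have $U_0\le Cn^2$, so $U_k\le C$ once $k\ge C\log\log n$. In either case (A.11) gives $E\sum Z_\nu^2\le C/(nh)\le Ch^{2m}$. Together with (A.7) and (A.10), this proves both upper bounds.

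*Step 3: lower bound.* Consider the functions $ch^m\sum_i\pm\psi_{H_i}$, with $i\le1/h$. They belong to $\mathcal V$ for small $c$, and $n\|h^m\psi_{H_i}\|_n^2\asymp1$. By Assouad's lemma (Tsybakov 2009, Chapter 2), every estimator has maximum MSE at least $ch^{2m}$. This settles the case in which $h^{-\xi_K}$ is bounded.

For the other case we hide a narrow bump. Let $I$ be centered at $1/2$, with $2(m+1)\ell_n\le|I|\le h$. For $Y\ge1$, take

$$f_0=Yh^{2m}|I|^{-m}\psi_I.$$

Subtracting a Taylor polynomial from the test function and using (A.3) shows that $|f_0|_J\le CYh^{2m}$ for every $J$. Moreover $|f_0|_J=0$ when $J$ misses $I$.

Let $d(x)=1+|x-1/2|/h$, and let $H_{i_0}$ contain $1/2$. By Chebyshev's inequality, there is an event of probability at least $1/2$ on which $\Xi_i\le C(1+|i-i_0|)$ for all $i$. We work on this event.

Put $m'=m+1/2+\alpha/4$, so that $m'<m/\gamma$ and $m'\le2m$. Define $Q>0$ by $1+Qm'=Qm/\gamma$. Suppose that $b$ is admissible and

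$$h\rho\,d^{-Q}\le b\le h$$

for some $\rho\le1$. We apply Lemma 2 with $p_\nu=0$, separately to $\varepsilon$ and to $f_0$.

For $x\in J_\nu$ we have $\Xi_{i(\mu)}\le C(d(x)+|\mu-\nu|)$ and $b_\nu/b_\mu\le e^{|\mu-\nu|/100}$. By the choice of $\alpha$,

$$|(S_b\varepsilon)^{(m)}(x)|\le Cd(x)\{h/b(x)\}^{m'}\le C\rho^{-2m}d(x)^{Qm/\gamma}.$$

The only cells that contribute for $f_0$ have $b_\mu\ge ch\rho$ and $|\mu-\nu|\ge d(x)-C$. Hence

$$|(S_bf_0)^{(m)}(x)|\le CY\rho^{-2m}d(x)^{Q(m+1/2)}\theta^{d(x)}\le CY\rho^{-2m}.$$

Adding the two bounds,

$$1+|(S_by)^{(m)}|/\delta\le C_1Y\rho^{-2m}d^{\,Qm/\gamma}. \tag{A.12}$$

The rule (3) therefore produces a function that is at least $h\rho'd^{-Q}$, where $\rho'=(C_1Y\rho^{-2m})^{-\gamma/m}$. Enlarge $C_1$ so that $\rho'\le\min(1,\eta/Q)$. Then this minorant is $\eta$-Lipschitz, and it remains a minorant after (4). By induction,

$$b_k\ge h\rho_kd^{-Q},\qquad\rho_k^{-2m}=(C_1Y)^{G_k}.$$

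Now choose $|I|=c_2h\rho_K$. By (A.3) and (A.12),

$$\langle f_0,\psi_I\rangle_n\ge cYh^{2m}|I|^{1-m},$$

$$|\langle\hat f_K,\psi_I\rangle_n|\le C|I|^{m+1}Y\rho_K^{-2m}=Cc_2^{2m}Yh^{2m}|I|^{1-m}.$$

For a small constant $c_2$, the Cauchy–Schwarz inequality gives

$$\|\hat f_K-f_0\|_n^2\ge cY^2h^{4m}|I|^{1-2m}. \tag{A.13}$$

It remains to choose $Y$. The variation of $f_0^{(m-1)}$ is at most a constant times

$$Yh^{2m}|I|^{1-2m}\asymp h(C_1Y)^{1/\xi_K}.$$

Set $(C_1Y)^{1/\xi_K}=c_3/h$, with $c_3\le1$ so small that $f_0\in\mathcal V$. Since $0<\xi_K\le1$, we have $Y\asymp h^{-\xi_K}$ uniformly in $K$.

If this $Y$ is less than one, then $h^{-\xi_K}$ is bounded, which is the case already settled. Otherwise $|I|^{2m-1}\asymp Yh^{2m}$, so $|I|\ge cn^{-2/3}$ and $I$ is long enough for (A.3). The right side of (A.13) then has order $Yh^{2m}\asymp h^{2m-\xi_K}$. $\square$

## A.4 Proof of Theorem 2

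By (A.7), (A.8) and Lemma 4(ii),

$$E\|\hat f_k-f_0\|_n^2+E\int b_k^{2m}(\hat f_k^{(m)})^2\le C\Big(h^{2m-1}+\frac1{n\ell_n}\Big)\le\frac C{n\ell_n}. \tag{A.14}$$

This proves the upper bound. For the lower bound, we first show that the bandwidth reaches the scale of the floor on a positive fraction of the domain.

Let $J$ have length $rh$, with $b_{\min}\le rh\le h$, and let $I$ be its right half. The variable

$$X_J=\frac{\sqrt n\,\langle y,\psi_I\rangle_n}{\sigma\|\psi_I\|_n}$$

is normal with variance one. Whatever its mean, $P(|X_J|<t)\le t$. Testing with $\psi_I$ gives $D_y(J)\ge ch^{2m}r^{m-1/2}|X_J|$.

Choose $a>0$ with $(1-2a)\gamma/\gamma_*>1$. If $\sup_Jb_k\le2\eta r^{1-a}h$ and $|X_J|\ge r^a$, then Lemma 1 gives

$$\sup_Jb_{k+1}\le\max\{b_{\min},\ \eta rh+Chr^{(1-2a)\gamma/\gamma_*}\}\le2\eta rh, \tag{A.15}$$

provided that $r\le r_1$ for a small constant $r_1$.

Fix a large integer $L$. Define $r_{j+1}=\max\{r_j^{1/(1-a)},\ Lb_{\min}/h\}$, and stop at the first $s$ with $r_s=Lb_{\min}/h$. Then $s\le C\log\log n$. Take $r_1$ so small, independently of $L$, that $r_2\le r_1/2$ and $\sum_{j=2}^sr_j^a\le1/4$ for large $n$.

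For $x\le1/2$, put $J^j=[x,x+r_jh]$. Because $b_k\le h$, Lemma 1 provides a constant $C_2$ such that $|X_{J^1}|\ge C_2$ implies $\sup_{J^1}b_k\le2\eta r_1h$ for all $k\ge1$. This event has probability at least some $p_0>0$, which does not depend on $L$ or $f_0$. It is independent of the observations in $J^2$.

Suppose also that $|X_{J^j}|\ge r_j^a$ for $2\le j\le s$. Then (A.15) and induction give $\sup_{J^j}b_k\le2\eta r_jh$ for all $k\ge j$. Finally, divide $J^s$ into $L$ intervals of length $b_{\min}$ and apply (A.15) to each. This is allowed because $r_s\le(b_{\min}/h)^{1-a}$ for large $n$. It follows that, for $k>s$,

$$P\Big\{\sup_{J^s}b_k\le2\eta b_{\min}\Big\}\ge p_0\big\{1-\tfrac14-L(b_{\min}/h)^a\big\}\ge p_0/2.$$

Now take $\lfloor1/(2Lb_{\min})\rfloor$ disjoint intervals $I\subset[0,1/2]$ of length $Lb_{\min}$, and let $\phi_I=\psi_I/\|\psi_I\|_n$. Call $I$ good if

$$\sup_Ib_k\le2\eta b_{\min}\quad\text{and}\quad|\langle\varepsilon,\phi_I\rangle_n|\ge\frac{\sigma p_0}{4\sqrt n}.$$

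Each $I$ is good with probability at least $p_0/4$. On a good interval, (A.5) and (A.3) give

$$\langle\varepsilon,\phi_I\rangle_n^2\le2\|\hat f_k-f_0\|_{n,I}^2+CL^{-2m}\int_Ib_k^{2m}(\hat f_k^{(m)})^2.$$

Sum over the good intervals, take expectations and use (A.14). The result is

$$\frac c{Ln\ell_n}\le2E\|\hat f_k-f_0\|_n^2+\frac C{L^{2m}n\ell_n},$$

where $c$ and $C$ do not depend on $L$. Since $2m>1$, a sufficiently large $L$ completes the proof. $\square$

## A.5 Proof of Theorem 3

Put

$$\Lambda=A\sigma(\log n/n)^{1/2},\qquad\Lambda_0=C_0\sigma(\log n/n)^{1/2},$$

with $A_0\ge C_0$. Then (3) reads $\tilde b_{k+1}=(\Lambda/|\hat f_k^{(m)}|)^{2/(2m+1)}$, and the assumption on $f_0$ is $\sup|f_0|\le\Lambda\ell_n^{-1/2}$.

We work on the event of Lemma 4(i) and write $t(J)=|J|^{1/2-m}D_y(J)$. Constants do not depend on $A$. In Lemma 2 we take $p_\nu$ attaining $D_y(J_\nu^*)$.

*Step 1: no significant feature is lost.* We claim that, for every $k$ and every cell of $b_k$,

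$$t(J)\le C_3\Lambda\quad\text{for all intervals }J\subset J_\nu^*\text{ with }|J|\ge2\ell_n. \tag{A.16}$$

If $|J|\le b_{\min}$, then $t(J)\le\Lambda_0+Cb_{\min}^{1/2}\sup|f_0|\le C\Lambda$, as required.

Suppose that $|J|>b_{\min}$ and $t(J)>C_3\Lambda$. Then $\sup_Jb_0\le2\eta|J|$. If $\sup_Jb_j\le2\eta|J|$, Lemma 1 gives

$$\sup_Jb_{j+1}\le\eta|J|+C|J|\{\Lambda/t(J)\}^{2/(2m+1)}\le2\eta|J|$$

for a sufficiently large $C_3$. Hence $\sup_Jb_k\le2\eta|J|$, which contradicts (A.4). This proves (A.16).

*Step 2: the bandwidth rises to its ideal size.* Define

$$R(x)=\sup\{r\in(0,1]:\ \omega(x,r)\le\Lambda_0r^{-1/2}\}.$$

This is positive because $f_0$ is bounded. It is 1-Lipschitz because $\omega(x',r-|x-x'|)\le\omega(x,r)$. If $J$ lies within $R(x)/2$ of $x$ and $2\ell_n\le|J|\le1/4$, then (A.1) gives $t(J)\le C\Lambda_0$.

For any integer $j$ there is a constant $c_4>0$ with the following property. If $x\in J_\nu$ and $b_k(x)\le c_4R(x)$, then all $J_\mu^*$ with $|\mu-\nu|\le j$ lie within $R(x)/2$ of $x$. At such points, Lemma 2 and (A.16) give

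$$|\hat f_k^{(m)}(x)|\le C(\Lambda_0+\theta^j\Lambda)\,b_k(x)^{-m-1/2}\le\Lambda\{2b_k(x)\}^{-m-1/2},$$

once $j$ and $A_0$ are fixed sufficiently large. Thus $\tilde b_{k+1}\ge2b_k$ there.

At all other points, Lemma 2 and (A.16) still give $\tilde b_{k+1}\ge cb_k\ge cc_4R$. Therefore, for a constant $c_5\le1$,

$$\tilde b_{k+1}\ge\min(2b_k,\ c_5R).$$

The functions $\min(2^kb_{\min},c_5R)$ are 1-Lipschitz and at most one. Induction using (4) shows that $b_k\ge\min(2^kb_{\min},c_5R)$. In particular, $b_k\ge c_5R$ for $k\ge\log_2n$.

*Step 3: the error.* Fix such a $k$, let $x\in J_\nu$, and write $R=R(x)$. Starting from $J^0=J_\nu^*$, repeatedly select the half that contains $x$. Stop at the first $J^s$ with $|J^s|\le\max(R/2,4\ell_n)$. By Step 2 and (A.4), $|J^s|\ge\max(cR,2\ell_n)$.

Let $p^j$ attain $D_y(J^j)$, with $p^0=p_\nu$. Lemma 2, (A.1) and (A.16) give

$$|\hat f_k(x)-p^0(x)|\le C\Lambda|J^0|^{-1/2},\qquad|p^j(x)-p^{j+1}(x)|\le C\Lambda|J^{j+1}|^{-1/2}.$$

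There is also a $p\in\mathcal P$ with $\sup_{J^s}|f_0-p|\le C\Lambda|J^s|^{-1/2}$. If $|J^s|\le R/2$, this follows from the definition of $R$. If $|J^s|\le4\ell_n$, take $p=0$. Then

$$|p^s-p|_{J^s}\le D_y(J^s)+|\varepsilon|_{J^s}+|f_0-p|_{J^s}\le C\Lambda|J^s|^{m-1/2},$$

and (A.1) gives $|p^s(x)-f_0(x)|\le C\Lambda|J^s|^{-1/2}$. Summing the geometric series yields

$$|\hat f_k(x)-f_0(x)|\le C\Lambda R^{-1/2}.$$

Finally, $\Lambda_0R^{-1/2}\le\omega(x,r)+\Lambda_0r^{-1/2}$ for every $r\le1$. This is immediate for $r\le R$. For $r>R$, it follows by letting $r'\downarrow R$ in $\omega(x,r)\ge\omega(x,r')>\Lambda_0r'^{-1/2}$. Since $\Lambda=A\Lambda_0/C_0$, the theorem follows. $\square$

*Proof of Corollary 2.* For (i), take $r=(\log n/n)^{1/(2s+1)}$.

For (ii), let $\mathcal M(x)=\sup_{r>0}T([x-r,x+r]\cap[0,1])/(2r)$, so that $\omega(x,r)\le(2r)^m\mathcal M(x)$. Optimizing over $r$ bounds the squared error at $x$ by

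$$C\{\mathcal M(x)^{2/(2m+1)}(\log n/n)^{2m/(2m+1)}+\log n/n\}.$$

By the Hardy–Littlewood inequality, the set where $\mathcal M>u$ has measure at most $CV/u$. Since $2/(2m+1)<1$, this implies $\int_0^1\mathcal M^{2/(2m+1)}\le CV^{2/(2m+1)}$. $\square$
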